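# Statistical inference for an undamped stochastic wave equation from one sampled sensor: the optimal rate for typical speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delgado-Vences and Pavon-Español estimate the speed parameter $\lambda$ of an undamped stochastic string with error of order $T^{-1}N^{-3/2}$, from the positions and velocities of $N$ Fourier modes recorded continuously up to time $T$. We determine how much of this accuracy survives when only the sum of the $N$ modes is recorded, at one point and with a fixed time step. We let $\lambda$ range over a compact interval on which the fundamental frequency is below the Nyquist frequency, and we average error probabilities over $\lambda$. The optimal error is then of order $T^{-1}\min(N,T/\log T)^{-3/2}$, uniformly in $1\le N\le\infty$. Thus the spectral rate survives exactly when $N=O(T/\log T)$, and for the full solution the optimal order is $T^{-5/2}(\log T)^{3/2}$. The lower bound holds for all estimators. It is attained by maximum likelihood on a grid, with the noise intensity unknown in a compact range. For the full solution we also obtain the almost sure bound $O(T^{-5/2}\log^4T)$ at almost every $\lambda$, and show that the worst-case error is at least of order $T^{-3/2}$.

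## 1. Introduction and main results

Let $u$ solve

$$\frac{\partial^2u}{\partial t^2}=\lambda\frac{\partial^2u}{\partial x^2}+\sigma\dot W,\qquad t>0,\ 0<x<\pi,\tag{1.1}$$

where $\dot W$ is space-time white noise, and the initial position, the initial velocity and the boundary values are zero. By [LL, Theorem 2.1] we have $u=u^\infty$, where

$$u^N(t,x)=\sqrt{\frac2\pi}\sum_{k\le N}u_k(t)\sin kx,\qquad u_k(t)=\frac{\sigma}{\sqrt\lambda\,k}\int_0^t\sin\big(\sqrt\lambda\,k(t-\tau)\big)\,dw_k(\tau),\tag{1.2}$$

and the $w_k$ are independent Brownian motions.

Liu and Lototsky [LL] estimated $\lambda$ from the first $N$ modes on a fixed time interval, with error of order $N^{-3/2}$. For a single mode and a growing horizon $T$, the order is $T^{-1}$ [LiL]. Delgado-Vences and Pavon-Español [DP] let both $N$ and $T$ grow and obtained $T^{-1}N^{-3/2}$. Estimators based on local measurements in continuous time are studied in [Zi, TZ].

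The known rates for point samples are much slower. Markussen [Ma] developed likelihood inference with a fixed time step for stationary, damped equations. On the whole space, quadratic variations are used in [AGT, TTZ]. There the best possible error from $M$ samples at one point is of order $M^{-1/2}$ [TTZ, Remark 4.11].

We ask how far the data in [DP] can be thinned before their rate is lost. We keep a single scalar series,

$$X_t=u^N(t\Delta,x_0),\qquad t=1,\dots,M,\qquad T=M\Delta,\qquad N\in\mathbb N\cup\{\infty\}.\tag{1.3}$$

Neither individual modes nor velocities are observed. Throughout,

$$x_0\in(0,\pi)\text{ and }\Delta>0\text{ are fixed},\qquad \lambda\in\Theta\subset(0,\pi^2/\Delta^2),\qquad \sigma\in[\sigma_-,\sigma_+]\subset(0,\infty),\tag{1.4}$$

where $\Theta$ is a compact interval of positive length. An estimator is a measurable function of $X_1,\dots,X_M$, which may depend on $N,x_0,\Delta,\Theta,\sigma_\pm$. Our main result identifies the optimal error as

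$$r_{N,T}=\frac1{T\,\min(N,\,T/\log T)^{3/2}}.$$

**Theorem 1.1.** *Assume (1.4). There are estimators $\widehat\lambda$ with the following property. For every $\eta>0$ there are $R$ and $M_0$ such that, for all $M\ge M_0$, all $1\le N\le\infty$ and all $\sigma\in[\sigma_-,\sigma_+]$:*

*(a)*
$$\int_\Theta\mathbb P_{\lambda,\sigma}\big(|\widehat\lambda-\lambda|>R\,r_{N,T}\big)\,d\lambda\le\eta;$$

*(b) every estimator $\widetilde\lambda$, even one that uses $\sigma$, satisfies*
$$\int_\Theta\mathbb P_{\lambda,\sigma}\big(|\widetilde\lambda-\lambda|\le r_{N,T}/R\big)\,d\lambda\le\eta.$$

The second result concerns individual speeds. Its part (b) shows that the integral in Theorem 1.1(a) cannot be replaced by a supremum.

**Theorem 1.2.** *Assume (1.4) and let $N=\infty$.*

*(a) There are estimators $\widehat\lambda_T$ such that, for Lebesgue almost every $\lambda\in\Theta$ and every $\sigma\in[\sigma_-,\sigma_+]$, almost surely $\widehat\lambda_T-\lambda=O(T^{-5/2}\log^4T)$.*

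*(b) There is $\varepsilon>0$ such that, for every $\sigma$, all large $M$ and every estimator $\widetilde\lambda$,*
$$\sup_{\lambda\in\Theta}\mathbb P_{\lambda,\sigma}\big(|\widetilde\lambda-\lambda|\ge\varepsilon T^{-3/2}\big)\ge\tfrac14 .$$

For comparison we recall the result that prompted the question.

**Theorem 1.3** ([DP, Theorem 1.1]). *The maximum likelihood estimator (MLE) $\widehat\lambda_{N,T}$ based on $\{u_k(t),\dot u_k(t):k\le N,\ t\le T\}$ is strongly consistent, and $TN^{3/2}(\widehat\lambda_{N,T}-\lambda)\to\mathcal N(0,12\lambda)$ in law as $N,T\to\infty$.*

The discretized estimator of [DP] still uses all $2N$ series, and the bound given there for its normal approximation contains the term $T^3N^3/M$. By Theorem 1.1, one series with a fixed time step gives the rate of Theorem 1.3, on average over $\lambda$, if and only if $N=O(T/\log T)$. We determine rates only, and claim no limit law or sharp constant.

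The threshold has a simple explanation. Put $c=\Delta\sqrt\lambda$, and let $\|\cdot\|$ be the distance to $2\pi\mathbb Z$. Mode $k$ produces a spectral line of height $T^2/k^2$ at the aliased frequency $kc$, with tails $k^{-2}\|\omega-kc\|^{-2}$. At a typical frequency $\omega$, the minimum of $k\|\omega-kc\|$ over $k\le T$ is of order $1/\log T$. The tails therefore form a noise floor of height $\log^2T$, and only the lines with $k\lesssim T/\log T$ rise above it.

Several of our tools are classical. Estimating a fundamental frequency from its harmonics is the idea of [QT]. For a fixed periodic signal in stationary noise the error is of order $M^{-3/2}$ [Ha, QT]. The use of Hellinger affinities on a net is due to Le Cam [LC]. We also use a smoothed large sieve inequality, see [Mo], and the pairwise independence argument of metric Diophantine approximation [Ca, Chapter VII]. Information bounds for SPDEs with external measurement noise are proved in [PR]. Here there is no such noise, and the main step of the lower bound is to show that the low modes supply it.

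Section 2 describes the covariance of the data. Section 3 bounds the Fisher information and proves Theorem 1.1(b). Section 4 treats the estimators and proves Theorems 1.1(a) and 1.2(a). Section 5 gives the example behind Theorem 1.2(b). Three technical lemmas are proved in Appendix A, and Appendix B collects facts about Gaussian laws.

## 2. Framework

Positive constants $C,\kappa$ depend only on $x_0,\Delta,\Theta,\sigma_\pm$, and subscripts indicate further dependence. No constant depends on $N$ or $M$, and $M$ is always large.

Put $c=\Delta\sqrt\lambda$ and $e^\nu=2\sigma^2\Delta^3/(\pi c^2)$. Then $c$ ranges over a compact interval $I\subset(0,\pi)$, and $\nu$ lies in a compact interval $V$. Since $\lambda\mapsto c$ is bi-Lipschitz, it suffices to prove the theorems for $c$. We write

$$K=\min\big(N,\lfloor M/\log M\rfloor\big),\qquad r=M^{-1}K^{-3/2}\asymp r_{N,T}.$$

Let $a_k=\sin kx_0$. By (1.2) and Brownian scaling, $X$ has law $P_{c,\nu}=\mathcal N(0,e^\nu\Sigma_c)$, where

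$$\Sigma_c=\sum_{k\le N}\frac{a_k^2}{k^2}\,\Gamma(kc)\tag{2.1}$$

and, for $1\le s\le t\le M$,

$$\Gamma(\ell)_{st}=\int_0^s\sin\ell(s-\tau)\sin\ell(t-\tau)\,d\tau=\frac s2\cos\ell(t-s)-\frac{\cos\ell t\,\sin\ell s}{2\ell}.\tag{2.2}$$

Put $a=\frac12\sin x_0$ and $\mathcal K=\{k\ge1:|a_k|\ge a\}$. Then $1\in\mathcal K$. Since $\sin x_0\le|a_k|+|a_{k+1}|$, the set $\mathcal K$ contains one of any two consecutive positive integers.

Differentiation of (2.2) gives

$$\partial_c\big(k^{-2}\Gamma(kc)_{st}\big)=-\frac{s(t-s)}{2k}\sin kc(t-s)+O(M/k^2).\tag{2.3}$$

Let $\mathcal Z=\{0,\pm2x_0\}\subset\mathbb T=\mathbb R/2\pi\mathbb Z$. We have $4a_k^2\sin k\theta=2\sin k\theta-\sin k(\theta+2x_0)-\sin k(\theta-2x_0)$. The partial sums of $\sum k^{-1}\sin k\theta$ are uniformly bounded. Together with Abel summation, this yields

$$\Big|\sum_{n<k\le n'}\frac{a_k^2}{k}\sin k\theta\Big|\le\frac{C}{1+n\operatorname{dist}(\theta,\mathcal Z)},\qquad 0\le n<n'<\infty.\tag{2.4}$$

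In particular, the entries of $\Sigma_c$ are $CM^2$-Lipschitz in $c$, for every $N\le\infty$.

Integrals in $\omega$ are taken with respect to the uniform probability on $\mathbb T$. For $x\in\mathbb C^M$ let $\hat x(\omega)=\sum_tx_te^{it\omega}$. Define

$$p(\theta)=(1+M\|\theta\|)^{-2},\qquad f_c(\omega)=\sum_{l\in\mathbb Z\setminus\{0\}}l^{-2}p(\omega-lc).$$

The triangle inequality and the bound $\int p\le C/M$ give

$$p(\theta)\le(1+M\|\theta-\theta'\|)^2p(\theta'),\qquad \int p(\omega-\theta)p(\omega-\theta')\,d\omega\le\frac CMp(\theta-\theta').\tag{2.5}$$

Also, $\sum_jp(\omega-\theta_j)\le C$ whenever the points $\theta_j\in\mathbb T$ are $1/M$-separated.

**Lemma 2.1.** *Let $c\in I$, $k\ge1$, $\ell=kc$, $x\in\mathbb C^M$ and $S_t^\pm=\sum_{s=t}^Mx_se^{\pm i\ell s}$. Then $x^*\Gamma(\ell)x=\sum_{t=1}^M\mathcal Q_t$, where*

$$\mathcal Q_t=\int_{t-1}^t\Big|\sum_{s\ge t}x_s\sin\ell(s-\tau)\Big|^2d\tau\asymp|S_t^+|^2+|S_t^-|^2.\tag{2.6}$$

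*Moreover,*

$$\kappa|x|^2\le x^*\Sigma_cx\le CM^2\int|\hat x|^2f_c\,d\omega,\tag{2.7}$$

*and for every $\rho>0$,*

$$\int\frac{|\hat x(\omega)|^2}{\|\omega-\ell\|^2+\rho^2}\,d\omega\le Cx^*\Gamma(\ell)x+2\rho^{-2}|\hat x(\ell)|^2.\tag{2.8}$$

*Proof.* The decomposition follows from the integral in (2.2). The integrand in (2.6) is $\frac14|e^{-i\ell\tau}S_t^+-e^{i\ell\tau}S_t^-|^2$, and $|\int_{t-1}^te^{2i\ell\tau}d\tau|=|\sin\ell|/\ell\le1-\kappa$. This proves (2.6).

The lower bound in (2.7) follows from the term $k=1$ and the inequality $|x_t|\le|S_t^+|+|S_{t+1}^+|$.

For the upper bound, extend $x$ by zero. For $1\le t\le M$ we have $S_t^\pm=\sum_{d=0}^{M-1}x_{t+d}e^{\pm i\ell(t+d)}$. Since $|\sum_{d<M}e^{id\theta}|^2\le CM^2p(\theta)$, Parseval's identity gives $\sum_t|S_t^\pm|^2\le CM^2\int|\hat x(\omega)|^2p(\omega\mp\ell)\,d\omega$. Now sum over $k$.

Finally, summation by parts gives $\hat x(\omega+\ell)=(1-e^{-i\omega})\widehat{S^+}(\omega)+\hat x(\ell)$. This identity, Parseval's identity and (2.6) imply (2.8). ∎

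We write $|H|_F$ and $|H|_{\rm op}$ for the Frobenius and operator norms of a matrix, and put $|H|_\Sigma=|\Sigma^{-1/2}H\Sigma^{-1/2}|_F$. The Toeplitz matrix $\mathcal T(g)$ is defined by $x^*\mathcal T(g)x=\int|\hat x|^2g\,d\omega$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$.

## 3. Fisher information and the lower bound

**Proposition 3.1.** *For $\eta>0$ and $M\ge M_0(\eta)$ there is a set $E_M\subset I$ of measure at most $\eta$ with the following property. For all $N\le\infty$, $c\in I\setminus E_M$, $c'\in I$ with $|c'-c|\le r$, and $\nu,\nu'\in V$,*

$$\mathrm{KL}(P_{c,\nu},P_{c',\nu'})\le C_\eta\Big(\frac{(c'-c)^2}{r^2}+M(\nu'-\nu)^2\Big).$$

The proof rests on a quantitative form of the noise floor. Put $m=\lfloor M^{1/40}\rfloor$ and

$$g_c(\omega)=1+\sum_{k\le m}\frac{a_k^2}{k^2\,(\|\omega-kc\|^2+m^{-4})}.$$

The next lemma is proved in Appendix A.

**Lemma 3.2.** *For $\eta>0$ and $M\ge M_0(\eta)$, we have $\int g_c^{-2}\,d\omega\le C_\eta(\log M)^{-4}$ for all $c\in I$ outside a set of measure at most $\eta$.*

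*Proof of Proposition 3.1.* **Step 1: reduction.** The set $E_M$ will not depend on $N$, so the case $N=\infty$ follows by a limit. Let $N<\infty$ and $\dot\Sigma_c=\partial_c\Sigma_c$. It suffices to prove

$$|\dot\Sigma_{c'}|_{\Sigma_{c'}}\le C_\eta/r\qquad\text{for all }c'\in I\text{ within distance }r\text{ of a point of }I\setminus E_M.\tag{3.1}$$

Indeed, (3.1) bounds the derivative of $\log x^*\Sigma_{c'}x$. Hence $C_\eta^{-1}\Sigma_c\preceq\Sigma_{c'}\preceq C_\eta\Sigma_c$ for $c,c'$ as in the proposition. By (B.1) and integration, $|\Sigma_{c'}-\Sigma_c|_{\Sigma_c}\le C_\eta|c'-c|/r$. Since $|\Sigma_c|_{\Sigma_c}=\sqrt M$, the assertion follows from (B.2).

Split $\Sigma_c=\Sigma_c^{\le}+\Sigma_c^{>}$ according to whether $k\le K$ or $k>K$ in (2.1).

**Step 2: the modes $k\le K$.** Fix any $c\in I$. Consider the paths $(u_k)_{k\le K}$ on $[0,M]$, with $\sigma=1$ and $\lambda=c'^2$. By Girsanov's formula, as in [DP, Section 3], the divergence between their laws at $c$ and at $c'$ is

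$$\tfrac12(c^2-c'^2)^2\sum_{k\le K}k^4\int_0^M\mathbb E_c\,u_k^2(t)\,dt\le C(c-c')^2M^2K^3.$$

Form the vector $(c\sum_{k\le K}a_ku_k(t))_{t=1}^M$ and add an independent $\mathcal N(0,\Sigma_c^>)$ vector. This operation does not involve $c'$, so it cannot increase the divergence. The resulting covariance is $(c/c')^2\Sigma_{c'}^\le+\Sigma_c^>$. Letting $c'\to c$ and using (B.2), we get

$$|\dot\Sigma_c^\le-(2/c)\Sigma_c^\le|_{\Sigma_c}\le C/r.$$

As $|\Sigma_c^\le|_{\Sigma_c}\le\sqrt M\le1/r$, it follows that $|\dot\Sigma_c^\le|_{\Sigma_c}\le C/r$.

This proves (3.1) if $N=K$. From now on $N>K=\lfloor M/\log M\rfloor$, so that $r^{-2}\asymp M^5/\log^3M$.

**Step 3: the exceptional set.** Put $D=m^6$. Let $\phi_d=(1+K\operatorname{dist}(dc,\mathcal Z))^{-1}$ for $0<|d|<M$, and $\phi_d=0$ for other integers $d$. Let $E_M$ be the set of $c$ at which one of the following fails:

$$\int g_c^{-2}\,d\omega\le\frac{C_\eta}{\log^4M},\qquad\sum_d\phi_d^2\le C_\eta\log M,\qquad\sum_d\phi_d\le C_\eta\log^2M,\tag{3.2}$$

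$$\operatorname{dist}(dc,\mathcal Z-\mathcal Z)\ge D^{-2}\qquad(0<|d|\le D).\tag{3.3}$$

We have $\int_I\phi_d^2\,dc\le C/K$ and $\int_I\phi_d\,dc\le C(\log K)/K$. Condition (3.3) fails on a set of measure $O(1/D)$. By Lemma 3.2 and Markov's inequality, $E_M$ has measure at most $\eta$ if $C_\eta$ is large.

Moving $c$ by at most $r$ changes $g_c$ and $\phi_d$ by bounded factors, because $mr\le m^{-2}$ and $KMr\le1$. It changes the distance in (3.3) by at most $Dr\le D^{-2}/2$. So (3.2) and (3.3) hold, up to constant factors, at every point $c'$ in (3.1). We fix such a point, call it $c$, and drop it from the notation.

**Step 4: the inverse covariance.** Sum (2.8) over $k\le m$, with $\rho=m^{-2}$ and weights $a_k^2/k^2$. Together with the lower bound in (2.7), this gives

$$\mathcal T(g)\preceq C(\Sigma+B),\qquad B\succeq0,\quad\operatorname{rank}B\le m.$$

The matrix $B'=\Sigma^{-1}-(\Sigma+B)^{-1}=\Sigma^{-1}B(\Sigma+B)^{-1}$ has rank at most $m$, and $0\preceq B'\preceq\Sigma^{-1}\preceq C\,\mathrm{Id}$. Hence $|B'|_F\le C\sqrt m$.

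By Cauchy–Schwarz, $|y^*x|^2\le(y^*\mathcal T(g)y)(x^*\mathcal T(1/g)x)$ for all $x,y$. This means that $\mathcal T(g)^{-1}\preceq\mathcal T(1/g)$. Therefore

$$\Sigma^{-1}\preceq C\,\mathcal T(1/g)+B'.\tag{3.4}$$

**Step 5: the modes $k>K$.** By (2.3) and (2.4), $\dot\Sigma^>=H+H'$, where $H$ and $H'$ are symmetric and

$$|H_{st}|\le CM^2\phi_{s-t},\qquad|H'_{st}|\le CM/K.$$

By (2.7), $|H'|_\Sigma\le CM^2/K\le C/r$. By (3.4) and (B.1),

$$|H|_\Sigma\le C|\mathcal T(1/g)H|_F+|B'|_F|H|_{\rm op}.\tag{3.5}$$

Bounding row sums with (3.2) gives $|H|_{\rm op}\le C_\eta M^2\log^2M$. So the last term of (3.5) is at most $C_\eta/r$.

Let $G=g^{-2}\le1$, with Fourier coefficients $G_d$. Since $|g'|\le m^2g$ almost everywhere, $G$ is $2m^2$-Lipschitz. By Parseval and Cauchy–Schwarz,

$$\sum_{|d|>D}|G_d|\le Cm^2D^{-1/2}=C/m.$$

Let $v$ be a column of $H$, extended by zero. The entries of $\mathcal T(1/g)v$ are Fourier coefficients of $\hat v/g$. Hence

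$$|\mathcal T(1/g)v|^2\le\int|\hat v|^2G\,d\omega\le\Big(G_0+\frac Cm\Big)|v|^2+\sum_{0<|d|\le D}\sum_t|v_tv_{t+d}|.$$

By (3.2), the first term is at most $C_\eta M^4/\log^3M$.

For $0<|d|\le D$, condition (3.3) prevents $jc$ and $(j+d)c$ from both being close to $\mathcal Z$. Precisely, it gives $\min(\phi_j,\phi_{j+d})\le CD^2/K$ for every $j$. The double sum is therefore at most $C_\eta M^4D^3K^{-1}\log^2M$. This is of smaller order, since $D^3\le M^{9/20}$.

Summing over the $M$ columns gives $|\mathcal T(1/g)H|_F^2\le C_\eta M^5/\log^3M\le C_\eta r^{-2}$. This proves (3.1). ∎

*Proof of Theorem 1.1(b).* Fix $\sigma$. Then $\nu$ is a Lipschitz function of $c$, and we write $P_c$ for the law of $X$. Let $\widetilde c$ be any estimator, let $0<\varepsilon<1$, and put $A_c=\{|\widetilde c-c|\le\varepsilon^2r\}$.

Suppose that $c\in I\setminus E_M$, $0\le h\le\varepsilon r$ and $c+h\in I$. Proposition 3.1 and Pinsker's inequality give $P_c(A_c)\le P_{c+h}(A_c)+C_\eta\varepsilon$. Integrate in $c$ and average over $h$:

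$$\int_IP_c(A_c)\,dc\le\eta+r+C_\eta\varepsilon+\frac1{\varepsilon r}\int_I\int_0^{\varepsilon r}P_c(A_{c-h})\,dh\,dc.$$

For each outcome, the event $A_{c-h}$ occurs only for $h$ in an interval of length $2\varepsilon^2r$. So the last term is at most $2\pi\varepsilon$. For $\varepsilon$ small in terms of $\eta$ and $M$ large, the right side is at most $2\eta$. Since $\eta$ is arbitrary, the claim follows. ∎

## 4. Asymptotic properties of the grid MLE

For a finite set $\mathcal G\subset I\times V$, let $(\widehat c,\widehat\nu)$ maximize the density of $P_{c,\nu}$ at $X$ over $(c,\nu)\in\mathcal G$. Put $\widehat\lambda=(\widehat c/\Delta)^2$. Our grids are products of arithmetic progressions that run through $I$ and $V$.

The error is controlled by the Hellinger affinity

$$\mathcal A=\mathcal A(P_{c,\nu},P_{c',\nu'})=\int\sqrt{dP_{c,\nu}\,dP_{c',\nu'}}.$$

Below, $c,c'\in I$ and $h=c'-c$, and all bounds on $\mathcal A$ are uniform in $\nu,\nu'\in V$.

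### 4.1. Technical lemmas

The first lemma separates nearby speeds by using many spectral lines. The second uses a single line that is present under one law and nearly absent under the other. Both are proved in Appendix A.

**Lemma 4.1.** *There is a constant $\delta\in(0,1)$ with the following property. For $1\le J\le M$ there is a set $E_{M,J}\subset I$ of measure at most $CJ(\log M)/M$ such that*

$$\mathcal A\le\exp(-\kappa M^2L^3h^2)$$

*whenever $N\ge J$, $c\notin E_{M,J}$, $L$ is a power of two with $2\le L\le\delta J$, and $M^{-3}\le|h|\le\delta/(LM)$.*

**Lemma 4.2.** *For all $c,c'\in I$ and all $k\in\mathcal K$ with $k\le N$,*

$$\mathcal A\le\exp\Big(1-\kappa\big(k^2f_{c'}(kc)\big)^{-1/4}\Big).$$

We combine the lemmas under the Diophantine condition

$$\|dc\|\ge\gamma d^{-2}\qquad\text{for all }d\ge1.\tag{4.1}$$

It fails on a subset of $I$ of measure at most $C\gamma$.

**Proposition 4.3.** *Let $\gamma>0$, $M\ge M_0(\gamma)$ and $1\le J\le\min(N,M)$. Suppose that $c\notin E_{M,J}$ satisfies (4.1). Then for every $c'\in I$, with $z=MJ^{3/2}|h|$ and $\beta=10^{-3}$,*

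$$\mathcal A\le C\exp\big(-\kappa\min\{z^2,\ \max(z,J)^\beta\}\big).$$

*Proof.* Put $y=M|h|$. If $y\le J^{1/20}$, then $\max(z,J)\le J^2$. The claim is trivial for bounded $z$, so in Cases 1 and 2 we may assume that $z\ge1$ and that $J$ exceeds a large constant.

*Case 1: $y\le J^{-1/20}$.* Let $L$ be the largest power of two not exceeding $\delta\min(J,1/y)$. Since $z\ge1$ gives $|h|\ge M^{-5/2}$, Lemma 4.1 applies. Its exponent satisfies

$$L^3y^2\ge\kappa\min(z^2,1/y)\ge\kappa\min(z^2,J^{1/20}).$$

*Case 2: $J^{-1/20}<y\le J^{1/20}$.* Choose $k\in\mathcal K$ with $J^{1/10}\le k\le J^{1/10}+2$. For $l\ne k$ with $|l|\le M^{3/10}$, condition (4.1) gives

$$\|kc-lc'\|\ge\|(k-l)c\|-|lh|\ge\tfrac\gamma4M^{-3/5}-M^{-13/20}\ge M^{-7/10}.$$

Treating the term $l=k$, these values of $l$ and the remaining ones in turn, we obtain

$$k^2f_{c'}(kc)\le(ky)^{-2}+Ck^2M^{-3/5}+Ck^2M^{-3/10}\le CJ^{-1/10}.$$

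Lemma 4.2 gives $\mathcal A\le\exp(1-\kappa J^{1/40})$, which suffices.

*Case 3: $y>J^{1/20}$.* Here $y>1$ and $\max(z,J)\le y^{31}$. Put $\Lambda=y^{1/8}\le(\pi M)^{1/8}$. We claim that there are no integers $l,l'$ with $0<|l|,|l'|\le\Lambda$ such that

$$\|c-lc'\|\le\Lambda/M\qquad\text{and}\qquad\|c'-l'c\|\le\Lambda/M.$$

Otherwise $\|(1-ll')c\|\le2\Lambda^2/M$. If $ll'\ne1$, then (4.1) gives $\gamma M\le8\Lambda^6$, which is false for large $M$. If $l=l'=1$, then $y\le\Lambda$, which is false as $y>1$. If $l=l'=-1$, then $\|c+c'\|\le\Lambda/M$, which is false because $I$ is a compact subset of $(0,\pi)$.

By the claim, either $f_{c'}(c)\le C/\Lambda$ or $f_c(c')\le C/\Lambda$. The affinity is symmetric, so in both cases Lemma 4.2 with $k=1$ gives $\mathcal A\le\exp(1-\kappa y^{1/32})$. This suffices because $31\cdot32<1000$. ∎

### 4.2. Rates of convergence

*Proof of Theorem 1.1(a).* Take the grid with steps $r$ in $c$ and $M^{-1/2}$ in $\nu$.

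We first sum over the scale parameter. Fix $c,\nu,c'$, regard $\mathcal A$ as a function of the grid value $\nu'$, and let $\nu^\circ$ maximize it. By (B.3) and the inequality $\cosh\alpha\cosh\alpha'\ge\cosh^2\frac{\alpha-\alpha'}2$,

$$\mathcal A(\nu')^2\le\mathcal A(\nu')\mathcal A(\nu^\circ)\le\Big(\cosh\frac{\nu'-\nu^\circ}4\Big)^{-M}\le e^{-\kappa M(\nu'-\nu^\circ)^2}.$$

Hence $\sum_{\nu'}\mathcal A(\nu')^{1/2}\le C$, and so

$$\sum_{\nu'}\mathcal A(\nu')\le C\max_{\nu'}\mathcal A(\nu')^{1/2}.\tag{4.2}$$

Given $\eta$, put $J=\min(N,\varepsilon M/\log M)\ge\varepsilon K$. Choose $\varepsilon\in(0,1)$ so small that $E_{M,J}$ has measure at most $\eta$. Choose $\gamma$ so that (4.1) fails on a set of measure at most $\eta$. Let $c$ lie outside these two sets and outside $E_M$.

By Proposition 3.1, the divergence between $P_{c,\nu}$ and the law at a neighbouring grid point is at most $C_\eta$. In Proposition 4.3 we have $z\ge\varepsilon^{3/2}|h|/r$. So (B.5) and (4.2) give, for $b>0$ and $R\ge1+\varepsilon^{-3/2}$,

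$$P_{c,\nu}(|\widehat c-c|>Rr)\le\frac{C_\eta}b+Ce^{b/2}\sum_{j\ge R-1}e^{-\kappa_\eta j^\beta}.$$

Choose first $b$ and then $R$ so that the right side is at most $\eta$. The integral of the error probability over $I$ is then at most $(3+\pi)\eta$, uniformly in $N$ and $\sigma$. ∎

*Proof of Theorem 1.2(a).* By using only the first $2^{\lfloor\log_2M\rfloor}$ observations, we may assume that $M$ runs through the powers of two. Take the grid with step $M^{-5}$ in both coordinates. It has $O(M^{10})$ points.

The entries of $\Sigma_c$ are $CM^2$-Lipschitz and $\Sigma_c\succeq\kappa\,\mathrm{Id}$, so $|\Sigma_{c'}-\Sigma_c|_{\Sigma_c}\le CM^3|h|$. By (B.2), the divergence to a neighbouring grid point is bounded.

Put $J=M(\log M)^{-9/4}$. The measures of the sets $E_{M,J}$ are $O((\log M)^{-5/4})$, which is summable over powers of two. Hence almost every $c$ lies in only finitely many of these sets and satisfies (4.1) for some $\gamma$. Fix such a $c$.

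If $|h|>M^{-5/2}\log^4M$, then $z>(\log M)^{5/8}$. For large $M$, Proposition 4.3 and (B.5) with $b=(\log M)^{9/8}$ give

$$P_{c,\nu}\big(|\widehat c-c|>M^{-5/2}\log^4M\big)\le C(\log M)^{-9/8}+CM^{10}e^{b/2}e^{-\kappa(\log M)^{5/4}}.$$

This is summable over powers of two, and the Borel–Cantelli lemma applies. ∎

## 5. An example: resonant speeds

When $c/2\pi$ is rational, all the spectral lines are aliased onto finitely many frequencies. This limits the accuracy of every estimator.

*Proof of Theorem 1.2(b).* At most one prime $q$ satisfies $\sin qx_0=0$. We can therefore fix a prime $q$ with $\sin qx_0\ne0$ and a point $c=2\pi j/q$ in the interior of $I$. Constants may now depend on $q$.

Apply the invertible transformation $Z_t=X_t-X_{t-q}$, where $X_t=0$ for $t\le0$. It turns $\Sigma_{c'}$ into a matrix $\widetilde\Sigma_{c'}$.

We first show that $\widetilde\Sigma_c\succeq\kappa\,\mathrm{Id}$. Every residue class modulo $q$ contains some $1\le k\le2q$ with $a_k\ne0$. For $x\in\mathbb R^M$ put $\tilde x_t=\sum_{s\ge t,\ s\equiv t\ (\mathrm{mod}\ q)}x_s$, so that $\sum x_tX_t=\sum\tilde x_tZ_t$. By (2.6) and Parseval's identity on $\mathbb Z/q\mathbb Z$,

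$$\tilde x^\top\widetilde\Sigma_c\tilde x=x^\top\Sigma_cx\ge\kappa\sum_t\sum_{k=1}^q\Big|\sum_{s\ge t}x_se^{ikcs}\Big|^2\ge\kappa|\tilde x|^2.$$

Next let $\varrho(\theta)=\sum_ka_k^2k^{-2}\cos k\theta$ and $\chi(\theta)=\sum_ka_k^2k^{-3}\sin k\theta$, so that $\chi'=\varrho$. For $s\le t$, formula (2.2) gives

$$(\Sigma_{c'})_{st}=\frac s2\varrho(c'(t-s))-\frac{\chi(c'(t+s))-\chi(c'(t-s))}{4c'}.$$

We have $\sum_kk^{-2}\cos k\theta=\pi^2/6-\pi\theta/2+\theta^2/4$ on $[0,2\pi]$, and $\varrho$ is a multiple of a second difference of this periodic function. So $\varrho$ is continuous and piecewise linear.

The points $cd$, $d\in\mathbb Z$, take only $q$ values in $\mathbb T$. Hence, for $0<h\le\kappa/M$ and $0\le d\le2M$, the function $\varrho$ is affine on $[cd,(c+h)d]$. It follows that, for $s\le t$, the entry $(\Sigma_{c+h}-\Sigma_c)_{st}$ has two properties:

- On each pair of residue classes modulo $q$, it is a polynomial of degree at most two in $(s,t)$, with coefficients $O(h)$.
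- It is $O(Mh)$ if $s\le q$ or $t-s\le2q$.

The entries of $\widetilde\Sigma_{c+h}-\widetilde\Sigma_c$ are mixed differences, with step $q$, of these entries. They are $O(h)$ when $\min(s,t)>q$ and $|s-t|\ge q$. The other $O(M)$ entries are $O(Mh)$. Thus

$$|\Sigma_{c+h}-\Sigma_c|_{\Sigma_c}=|\widetilde\Sigma_{c+h}-\widetilde\Sigma_c|_{\widetilde\Sigma_c}\le CM^{3/2}h.$$

For fixed $\sigma$, the parameter $\nu$ changes by $O(h)$. Take $h=\varepsilon M^{-3/2}$ with $\varepsilon$ small. By (B.2) and Pinsker's inequality, the laws at $c$ and $c+h$ are within $1/2$ in total variation. So under one of them, any given estimator of $c$ errs by at least $h/2$ with probability at least $1/4$. ∎

## Appendix A. Proofs of technical lemmas

*Proof of Lemma 3.2.* For integers $n\ge2$ define

$$\mu_n(\omega)=\min\{k\|\omega-kc\|:1\le k\le n,\ |a_k|\ge a/2\},$$

$$\xi_n(\omega)=\pi\wedge\min\{k\|\omega-kc\|:n\le k\le n^2,\ k\in\mathcal K\}.$$

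The function $\mu_n$ is at most $\pi$, is $n$-Lipschitz, and decreases with $n$. Keeping a single term of $g_c$ gives $g_c^{-1/2}\le C(\mu_m+1/m)$. It therefore suffices to show that $\int\mu_m^4\,d\omega\le C_\eta(\log M)^{-4}$. We gain a factor $(\log M)^{-1/2}$ at each of eight scales.

*One scale.* Let $(\omega,c)$ be uniform on $\mathbb T^2$. The variables $\omega-kc$ are then uniform and pairwise independent. For $0<y\le\pi$, count the $k\in\mathcal K\cap[n,n^2]$ with $k\|\omega-kc\|\le y$. The count has mean at least $\kappa y\log n$, and its variance is at most its mean. By Chebyshev's inequality, $\xi_n>y$ has probability at most $C/(y\log n)$. Consequently

$$\int_I\int\sqrt{\xi_n}\,d\omega\,dc\le C(\log n)^{-1/2}.\tag{A.1}$$

*Shifts.* Call $j\in\{0,\dots,n-1\}$ admissible if $\|jx_0\|\le a/2$. At least $\kappa n$ values are admissible. To see this, cover $\mathbb T$ by arcs of length $a/2$, take the arc containing the most points $jx_0$, and subtract the smallest of their indices.

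Let $j$ be admissible and $k\in\mathcal K\cap[n,n^2]$. Then $k+j\le2k$ and $|a_{k+j}|\ge a/2$. Hence

$$\mu_{2n^2}(\omega+jc)\le2\xi_n(\omega).\tag{A.2}$$

*Iteration.* Put $L_0=\lfloor m^{9^{-8}}\rfloor$. For $0\le b\le8$ let $L_b=L_0^{9^b}$ and $\Phi_b=\mu_{L_b}^{b/2}$, with $\Phi_0=1$. Then $\mu_m^4\le\Phi_8$.

Fix $b\le7$ and put $n=L_b^4$, so that $2n^2\le L_{b+1}$. By (A.2), every admissible $j$ satisfies

$$\Phi_{b+1}(\omega+jc)\le\Phi_b(\omega+jc)\sqrt{2\xi_n(\omega)}.$$

Integrating in $\omega$ and averaging over admissible $j$ gives

$$\int\Phi_{b+1}\,d\omega\le C\int\sqrt{\xi_n(\omega)}\;\frac1n\sum_{j=0}^{n-1}\Phi_b(\omega+jc)\,d\omega.\tag{A.3}$$

By Dirichlet's theorem there are coprime $q,q'$ with $1\le q\le n$ and $|qc-2\pi q'|\le2\pi/n$. Outside a set of $c$ of measure $O(L_b^{-2})$, we must have $q>L_b^2$.

The point $\omega+jc$ lies within $4\pi/q$ of every point of the arc $\omega+2\pi jq'/q+[0,2\pi/q)$. There are $q$ such arcs, they tile $\mathbb T$, and each occurs for at most $2n/q$ values of $j$. Over a distance $4\pi/q$, the function $\Phi_b$ varies by at most $C(L_b/q)^{1/2}\le CL_0^{-1/2}$. So the average in (A.3) is at most $2\int\Phi_b\,d\omega+CL_0^{-1/2}$, for every $\omega$.

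Now apply Markov's inequality to (A.1) at the eight values of $n$. Outside a set of $c$ of total measure at most $\eta$, we obtain

$$\int\Phi_{b+1}\,d\omega\le C_\eta(\log M)^{-1/2}\Big(\int\Phi_b\,d\omega+L_0^{-1/2}\Big),\qquad0\le b\le7.$$

Since $L_0\ge M^\kappa$, it follows that $\int\Phi_8\,d\omega\le C_\eta(\log M)^{-4}$. ∎

For the remaining two proofs, fix nonzero smooth functions $\varphi_1,\varphi_2\ge0$ with compact supports in $(0,\frac13)$ and $(\frac23,1)$ respectively. For any smooth $\varphi$ with compact support in $(0,1)$, two summations by parts give

$$\Big|\sum_{t\in\mathbb Z}\varphi(t/n)e^{i\theta t}\Big|\le C_\varphi\,n(1+n\|\theta\|)^{-2}.\tag{A.4}$$

*Proof of Lemma 4.1.* Let $\delta$ be the reciprocal of a large integer, to be fixed in Step 3. The constants below do not depend on $\delta$.

**Step 1: selection of lines.** Call $k\in\mathcal K\cap[L/2,L]$ *clean* if

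$$W_k(c):=\sum_{0<|l|\le M^2,\ l\ne k}\Big(\frac{L^2}{l^2}+\frac L{|l|}\Big)p((l-k)c)\le\delta.\tag{A.5}$$

For $w>0$ we have $\int\min(1,wp)\,d\omega\le C\min(w,\sqrt w)/M$. Also, $(l-k)c$ is uniform on $\mathbb T$ when $c$ is. Therefore

$$\int_I\min(1,W_k)\,dc\le\sum_{0<|l|\le M^2}\frac{CL}{M|l|}\le\frac{CL\log M}M.$$

Let $E_{M,J}$ consist of the $c$ for which one of the following holds:

- $\|dc\|<2/M$ for some $1\le d\le J$.
- For some power of two $L\in[2,\delta J]$, more than half of the elements of $\mathcal K\cap[L/2,L]$ are not clean.

By Markov's inequality, its measure is at most $CJ/M+\sum_LCL(\log M)/(\delta M)\le CJ(\log M)/M$.

Now let $c,L,h$ be as in the lemma, and let $\mathcal L$ be the set of clean $k$. Then $L/8\le|\mathcal L|\le L$.

**Step 2: interference from other lines.** Put $\Lambda=1/(M|h|)$ and $Q=L/\delta$. Then $Q\le\Lambda\le M^2$ and $Q\le J$. Let $k\in\mathcal L$, and let $c''$ lie between $c$ and $c'$.

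For $|l|\le\Lambda$, (2.5) gives $p(lc''-kc)\le4p((l-k)c)$. So by (A.5),

$$\sum_{0<|l|\le\Lambda,\ l\ne k}\Big(\frac{L^2}{l^2}+\frac L{|l|}\Big)p(lc''-kc)\le4\delta.\tag{A.6}$$

For $1\le d\le Q$ we have $\|dc''\|\ge2/M-Q|h|\ge1/M$. Thus any $Q$ consecutive multiples of $c''$ are $1/M$-separated, and

$$\sum_{|l|>\Lambda}\frac{p(lc''-kc)}{l^2}\le\sum_{b\ge0}\frac C{(\Lambda+bQ)^2}\le\frac C{\Lambda Q}=\frac{C\delta M|h|}L\le\frac{C\delta^2}{L^2}.\tag{A.7}$$

In particular, $f_{c''}(kc)\le C/L^2$.

**Step 3: a phase statistic.** Put

$$Y_k^{(j)}=\sum_t\varphi_j(t/M)e^{-ikct}X_t\quad(j=1,2),\qquad U=\sum_{k\in\mathcal L}Y_k^{(2)}\,\overline{Y_k^{(1)}}.$$

By (2.1) and (2.2), the mean of $U$ under $P_{c'',\nu''}$ is $e^{\nu''}\Psi(c'')$, where

$$\Psi(c'')=\sum_{k\in\mathcal L}\ \sum_{0<|l|\le N}\frac{a_l^2}{4l^2}\,\psi_{k,l}(c''),$$

$$\psi_{k,l}(c'')=\sum_t\varphi_2(t/M)e^{i(lc''-kc)t}\cdot\sum_s\varphi_1(s/M)e^{ikcs}\Big(se^{-ilc''s}-\frac{\sin lc''s}{lc''}\Big).$$

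Apply (A.4) to the sum over $t$, with $\varphi_2(x)$ and with $x\varphi_2(x)$, and bound the sum over $s$ term by term. This gives

$$|\psi_{k,l}(c'')|\le CM^3p(lc''-kc),\qquad|\psi_{k,l}'(c'')|\le C|l|M^4p(lc''-kc).\tag{A.8}$$

For $l=k$ we use Riemann sums, together with $kM|h|\le\delta$ and $1/M\le\delta$. They yield

$$\psi_{k,k}(c)=M^3\big(b_0+O(\delta)\big),\qquad\psi_{k,k}'(c'')=ikM^4\big(b_1+O(\delta)\big),$$

where $b_j=\iint x(x'-x)^j\varphi_1(x)\varphi_2(x')\,dx\,dx'>0$.

We bound the terms $l\ne k$ by (A.6)–(A.8). In the difference $\Psi(c')-\Psi(c)$, we use the derivative bound for $|l|\le\Lambda$ and the size bound for $|l|>\Lambda$. The result is

$$\Psi(c)=\frac{b_0M^3}4\sum_{k\in\mathcal L}\frac{a_k^2}{k^2}+O\Big(\frac{\delta M^3}L\Big),\qquad\Psi(c')-\Psi(c)=\frac{ib_1M^4h}4\sum_{k\in\mathcal L}\frac{a_k^2}k+O(\delta M^4|h|).$$

The two sums are at least $a^2/(8L)$ and $a^2/8$ respectively. So for small $\delta$ we have $\Psi(c)\ne0$ and $\arg\Psi(c)=O(\delta)$.

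Define a real symmetric matrix $A$ by $X^\top AX=\operatorname{Im}(e^{-i\arg\Psi(c)}U)$. This form has mean zero under $P_{c,\nu}$. If $\delta$ is fixed small enough, its mean under $P_{c',\nu'}$ has modulus at least $\kappa M^4|h|$.

**Step 4: fluctuations.** Let $\zeta\in\mathbb C^{\mathcal L}$ and $j\in\{1,2\}$, and write $\sum_k\zeta_kY_k^{(j)}=\sum_tx_tX_t$. The points $kc$, $k\in\mathcal L$, are $1/M$-separated. By (A.4) and Cauchy–Schwarz,

$$|\hat x(\omega)|^2\le CM^2\sum_k|\zeta_k|^2p(\omega-kc).$$

By (2.7), (2.5) and Step 2,

$$x^*\Sigma_{c''}x\le CM^3\sum_k|\zeta_k|^2f_{c''}(kc)\le CM^3L^{-2}|\zeta|^2.$$

Hence the vector of all real and imaginary parts of the $Y_k^{(j)}$ has a covariance of operator norm at most $CM^3/L^2$, under both laws. In terms of this vector, $X^\top AX$ is a quadratic form of Frobenius norm at most $C\sqrt L$. With $\Xi=e^\nu\Sigma_c+e^{\nu'}\Sigma_{c'}$, we conclude that

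$$|\Xi^{1/2}A\,\Xi^{1/2}|_F\le CM^3L^{-3/2}.$$

Now (B.4) and Step 3 give $\mathcal A\le\exp(-\kappa M^2L^3h^2)$. ∎

*Proof of Lemma 4.2.* Put $F=k^2f_{c'}(kc)$ and $d=\lfloor\kappa_1F^{-1/4}\rfloor$, where $\kappa_1\le1$ is a small constant. It suffices to prove $\mathcal A\le e^{-d}$, and we may assume $d\ge1$. The term $l=k$ shows that $F\ge(1+\pi M)^{-2}$. So $d\le C\sqrt M$, and $n=\lfloor M/d\rfloor$ is large.

For $0\le b<d$ let $Y_b=\sum_tx_tX_t$, where

$$x_t=\varphi_2(t/n-b)\cos(kct+\alpha_b).$$

We choose $\alpha_b\in\{0,\pi/2\}$ so that $\sum_tx_t\cos(kct+\alpha_b)\ge\frac12\sum_t\varphi_2(t/n)\ge\kappa n$. Let $\Omega$ and $\Omega'$ be the covariances of $(Y_b)_{b<d}$ under $P_{c,\nu}$ and $P_{c',\nu'}$.

In the notation of Lemma 2.1, $|S_t^+|\ge\kappa n$ for $bn<t\le bn+2n/3$. By (2.6), the noise that drives mode $k$ after the rescaled time $bn$ contributes at least $\kappa n^3/k^2$ to the variance of $Y_b$ under $P_{c,\nu}$. That noise is independent of $Y_0,\dots,Y_{b-1}$. Writing the determinant as a product of conditional variances, we get

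$$\det\Omega\ge(\kappa n^3/k^2)^d.$$

By (A.4), $|\hat x(\omega)|\le Cn\sum_\pm(1+n\|\omega\pm kc\|)^{-2}$. The function $f_{c'}$ is even, so (2.7) and (2.5) give

$$\Omega'_{bb}\le CM^2n^2f_{c'}(kc)\int\frac{(1+M\|\omega\|)^2}{(1+n\|\omega\|)^4}\,d\omega\le\frac{CM^4F}{nk^2}.$$

By Hadamard's inequality, $\det\Omega'/\det\Omega\le(Cd^4F)^d$. Passing from $X$ to $(Y_b)$ can only increase the affinity. So by (B.3),

$$\mathcal A\le2^{d/2}(\det\Omega'/\det\Omega)^{1/4}\le(C\kappa_1^4)^{d/4}\le e^{-d},$$

provided $\kappa_1$ is small. ∎

## Appendix B. Elements of Gaussian likelihood theory

Let $\Sigma$ be positive definite and $H$ Hermitian. If $\Sigma^{-1}\preceq P$, then $H\Sigma^{-1}H$ and $HPH$ are positive semidefinite. We may therefore replace $\Sigma^{-1}$ by $P$ one factor at a time:

$$|H|_\Sigma^2=\operatorname{tr}(\Sigma^{-1}H\Sigma^{-1}H)\le\operatorname{tr}(PHPH)\le|PH|_F^2.\tag{B.1}$$

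In particular, $\Sigma'\preceq b\Sigma$ implies $|H|_\Sigma\le b|H|_{\Sigma'}$.

Let $P_j=\mathcal N(0,\Omega_j)$, $j=0,1$, be nondegenerate, and let $\mu_i$ be the eigenvalues of $\Omega_0^{-1}\Omega_1$. Simultaneous diagonalization gives

$$\mathrm{KL}(P_0,P_1)=\tfrac12\sum_i(\mu_i^{-1}-1+\log\mu_i),\qquad|\Omega_1-\Omega_0|_{\Omega_0}^2=\sum_i(\mu_i-1)^2.\tag{B.2}$$

Thus $\mathrm{KL}\le C_b|\Omega_1-\Omega_0|_{\Omega_0}^2$ if all $\mu_i\ge1/b$. Also $\mathrm{KL}\sim\frac14|\Omega_1-\Omega_0|_{\Omega_0}^2$ as $\Omega_1\to\Omega_0$.

With $\Xi=\Omega_0+\Omega_1$, the affinity is

$$\mathcal A(P_0,P_1)=\frac{(\det\Omega_0\det\Omega_1)^{1/4}}{\det(\Xi/2)^{1/2}}=\prod_i\Big(\cosh\frac{\log\mu_i}2\Big)^{-1/2}.\tag{B.3}$$

This equals $\prod_i(1-\theta_i^2)^{1/4}$, where the $\theta_i=(\mu_i-1)/(\mu_i+1)$ are the eigenvalues of $\Xi^{-1}(\Omega_1-\Omega_0)$. It is therefore at most $\exp(-\frac14|\Omega_1-\Omega_0|_\Xi^2)$. By Cauchy–Schwarz, every nonzero real symmetric $A$ satisfies

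$$\mathcal A(P_0,P_1)\le\exp\left(-\frac{\big(\operatorname{tr}A(\Omega_1-\Omega_0)\big)^2}{4\,|\Xi^{1/2}A\,\Xi^{1/2}|_F^2}\right).\tag{B.4}$$

Finally, consider the MLE on a grid $\mathcal G$. For the true parameter $\vartheta=(c,\nu)$, any $\vartheta_*\in\mathcal G$ and any $b,\varepsilon>0$,

$$P_\vartheta(|\widehat c-c|>\varepsilon)\le\frac{1+\mathrm{KL}(P_\vartheta,P_{\vartheta_*})}b+e^{b/2}\sum_{\vartheta'\in\mathcal G:\ |c'-c|>\varepsilon}\mathcal A(P_\vartheta,P_{\vartheta'}).\tag{B.5}$$

To see this, write $\mathsf p_\vartheta$ for the densities. If the maximizer is $\vartheta'$, then either $\log(\mathsf p_\vartheta/\mathsf p_{\vartheta_*})>b$ or $(\mathsf p_{\vartheta'}/\mathsf p_\vartheta)^{1/2}\ge e^{-b/2}$. The negative part of $\log(\mathsf p_\vartheta/\mathsf p_{\vartheta_*})$ has mean at most $1$, so its positive part has mean at most $1+\mathrm{KL}$. Markov's inequality applied to each event gives (B.5).
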